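# A Short Convergence Proof for Riemannian Variance Reduction with Batch Size Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Gao proved convergence of two Riemannian variance reduction methods with adaptive batch size, R-AbaSVRG and R-AbaSRG. We give one short proof of both theorems, with the same step sizes and constants. The key fact is that, at the randomly chosen output iterate, the search direction approximates the gradient with a small relative error in mean square. Adding this inequality to the smoothness inequality gives the result. The proof uses no Lyapunov function, no exchange of double sums and no quoted lemma. It treats finite-sum and online problems, and adaptive and fixed batches, together.

**Index Terms.** Riemannian optimization; non-convex optimization; online optimization; variance reduction; batch size adaptation.

## I. Introduction

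Let $\mathcal M$ be a Riemannian manifold. We study the smooth, possibly non-convex problem

$$
\min_{x\in\mathcal M} f(x):=\mathbb E_i f_i(x). \tag{1}
$$

In the finite-sum setting, $i$ is uniform on $\{1,\dots,n\}$. In the online setting, $i$ follows a distribution from which independent samples are available, and we write $n=\infty$.

The stochastic variance reduced gradient (SVRG) [2] and the stochastic recursive gradient (SRG) [3] were carried to manifolds in [4], [5] and [6]. Both begin every epoch with a large batch. In Euclidean space, Ji *et al.* [7] chose the size of this batch from the search directions of the preceding epoch. Han and Gao [1] extended that rule to retractions and vector transports. Their main result [1, Theorems 2 and 3] says that after $T$ steps of size $\eta$, starting from an objective gap $\Delta$, either method satisfies

$$
\mathbb E\|\operatorname{grad}f(\tilde x)\|^2\le \frac{2\Delta}{T\eta}+\frac{\epsilon^2}{2}.
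$$

The simplest earlier proof of this result known to us is theirs, which already shortens the argument of [7]. For each estimator they prove an error bound and insert it into a descent inequality. They then rearrange a double sum within each epoch, sum over epochs, and distinguish the two settings.

Short Lyapunov proofs exist for PAGE [8] and its Riemannian version [9], but those methods refresh a batch of fixed size at random times. Zhang and Xiao [10] treat several estimators in a common framework. Recently, Zhang [11] did so on embedded submanifolds, through an auxiliary memory process that is verified estimator by estimator. These works concern other algorithms and do not give the theorem above.

Our simplification has three parts.

- We write both estimators as a correction from an earlier *anchor* iterate. One error calculation then serves for both.
- We bound the error by the statistics that the algorithm already computes to choose its batch size. At a uniformly random epoch, the previous and current statistics have the same mean, up to a boundary term. This gives a relative error bound at the output (Lemma 1), for every step size and without reference to function values.
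- We obtain convergence by adding two inequalities (Theorem 1). Epochs, estimators and batches play no part in this step.

The elementary estimates we use are not new. Orthogonality of the sampling error and the expansion of $\|v-\operatorname{grad}f\|^2$ are used in [3]. The path-length bound for SVRG and the shift by one epoch come from [7] and [1]. Relative error conditions imposed at every iteration go back at least to [12], [13], and summing the condition of [11] gives an averaged bound of the same type as ours. Random indices simplify the analysis in [14], and several reference points are used in [15]. Our contribution is a shorter route through these estimates, and we claim no better rate.

## II. Preliminaries

We use the terminology of [16]. The Riemannian distance is $d$, and $R_x:T_x\mathcal M\to\mathcal M$ is a retraction. For $y=R_x(\xi)$, the vector transport $\mathcal T_x^y:T_x\mathcal M\to T_y\mathcal M$ is linear and, as in [1], isometric. Parallel transport along $r\mapsto R_x(r\xi)$ is denoted by $P_x^y$, and its inverse by $P_y^x$.

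For vectors $z_i$, we write $\bar z=\mathbb E_i z_i$, and $z_{\mathcal I}$ for their average over a sample $\mathcal I$. Component gradients are unbiased, so $\mathbb E_i\operatorname{grad}f_i=\operatorname{grad}f$.

## III. Overview of Algorithms

### A. Riemannian variance reduction

At inner step $t\ge1$, each method corrects the direction computed at an anchor $p(t)<t$:

$$
p(t)=0\quad\text{(R-AbaSVRG)},\qquad p(t)=t-1\quad\text{(R-AbaSRG)}.
$$

**Algorithm 1 (R-AbaSVRG and R-AbaSRG).** The inputs are a point $\tilde x^0$, a step size $\eta>0$, positive integers $S,m,b$, a batch cap $B\le n$, and $\alpha_1,\beta_1>0$. For $s=1,\dots,S$:

1. Set $x_0^s=\tilde x^{s-1}$ and $B^s=\min\{\lceil\alpha_1\sigma^2/\beta_s\rceil,B\}$.
2. Draw a batch $\mathcal B^s$ of size $B^s$ without replacement (independently if $n=\infty$). Set $v_0^s=\operatorname{grad}f_{\mathcal B^s}(x_0^s)$ and $x_1^s=R_{x_0^s}(-\eta v_0^s)$.
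3. For $t=1,\dots,m-1$, draw a fresh sample $\mathcal I$ of size $b$ with replacement. With $p=p(t)$, set
$$
v_t^s=\operatorname{grad}f_{\mathcal I}(x_t^s)-\mathcal T_{x_p^s}^{x_t^s}\big(\operatorname{grad}f_{\mathcal I}(x_p^s)-v_p^s\big),\qquad x_{t+1}^s=R_{x_t^s}(-\eta v_t^s). \tag{2}
$$
4. Set $\tilde x^s=x_m^s$ and $\beta_{s+1}=\frac1m\sum_{t=0}^{m-1}\|v_t^s\|^2$.

The output is $\tilde x=x_{\tilde t}^{\tilde s}$, where $(\tilde s,\tilde t)$ is uniform on $\{1,\dots,S\}\times\{0,\dots,m-1\}$ and independent of the run.

These are Algorithms 1 and 2 of [1], with batch sizes rounded up. The first of those also draws a mini-batch at $t=0$, but its contribution cancels.

### B. Batch size adaptation

The adaptive methods use the cap

$$
B=n\quad\text{(finite-sum)},\qquad B=\lceil\alpha_2\sigma^2/\epsilon^2\rceil\quad\text{(online)}, \tag{3}
$$

where $\epsilon$ is the target accuracy and $\sigma^2$ bounds the variance. If $\beta_s=0$, we take $B^s=B$. Setting $\alpha_1=\infty$ gives R-SVRG and R-SRG with a fixed batch size $B$.

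## IV. Assumptions and Definitions

**Assumption 1.** The iterates lie in a totally retractive neighbourhood $\mathcal X$ of a point $x^*$ that minimizes $f$ on $\mathcal X$. There are positive constants $G,\sigma,L,L_l,\theta$ such that, for all $x,\,y=R_x(\xi)\in\mathcal X$ and $u\in T_x\mathcal M$:

- (1.1) $\|\operatorname{grad}f_i(x)\|\le G$ for every $i$.
- (1.2) $\mathbb E_i\|\operatorname{grad}f_i(x)-\operatorname{grad}f(x)\|^2\le\sigma^2$.
- (1.3) $f(y)\le f(x)+\langle\operatorname{grad}f(x),\xi\rangle+\frac L2\|\xi\|^2$.
- (1.4) $\mathbb E_i\|\operatorname{grad}f_i(x)-P_y^x\operatorname{grad}f_i(y)\|^2\le L_l^2\|\xi\|^2$.
- (1.5) $\|\mathcal T_x^yu-P_x^yu\|\le\theta\|\xi\|\|u\|$.

**Assumption 2 (SVRG only).** There are $\mu,\nu>0$ such that $\|\xi\|\le\mu\,d(x,y)$ and $d(x,y)\le\nu\|\xi\|$ for all $x,\,y=R_x(\xi)\in\mathcal X$.

These are the hypotheses used in the proofs of [1]. They differ from the wording there in three places.

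- Condition (1.4) is printed in [1] without the squares, but is applied with them. The squares are necessary: Appendix IV shows that the theorem is false without them.
- Assumption 2 is stated there within a radius, and is applied on all of $\mathcal X$, which is taken small enough.
- The conditions $\alpha_1,\alpha_2\ge\alpha$ and $\beta_1\le\epsilon^2S$ are imposed there during the proofs. We put them in the statement.

**Definition 1.** An output $\tilde x$ is *$\epsilon$-accurate* if $\mathbb E\|\operatorname{grad}f(\tilde x)\|\le\epsilon$. The *incremental first-order oracle (IFO) complexity* is the number of component gradients evaluated.

Throughout, $T=Sm$, $\Delta=f(\tilde x^0)-f(x^*)$, $K=L_l+\theta G$, and

$$
\delta=\mathbb 1_{\{B<n\}}\frac{\sigma^2}{B},\qquad c=\frac{K^2\lambda m}{b},\qquad
\lambda=\begin{cases}\mu^2\nu^2m&\text{(SVRG)},\\ 1&\text{(SRG)}.\end{cases}
$$

## V. Riemannian AbaSVRG and AbaSRG

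From now on Assumption 1 holds, together with Assumption 2 in the case of SVRG. Let $\tilde g=\operatorname{grad}f(\tilde x)$ and $\tilde v=v_{\tilde t}^{\tilde s}$ be the gradient and the search direction at the output.

**Lemma 1 (Relative error bound at the output).** For every $\eta>0$,

$$
\mathbb E\|\tilde v-\tilde g\|^2\le\Big(\frac1{\alpha_1}+c\eta^2\Big)\mathbb E\|\tilde v\|^2+\frac{\beta_1}{\alpha_1S}+\delta. \tag{4}
$$

**Theorem 1 (Convergence of R-AbaSVRG and R-AbaSRG).** If $1/\alpha_1+L\eta+c\eta^2\le1$, then

$$
\mathbb E\|\operatorname{grad}f(\tilde x)\|^2\le\frac{2\Delta}{T\eta}+\frac{\beta_1}{\alpha_1S}+\delta. \tag{5}
$$

In particular, take the cap (3), $\alpha_1,\alpha_2\ge\alpha\ge4$, $\beta_1\le\epsilon^2S$, and

$$
\eta\le\frac{2-2/\alpha}{L+\sqrt{L^2+4(1-1/\alpha)c}}. \tag{6}
$$

Then, in both the finite-sum and the online setting,

$$
\mathbb E\|\operatorname{grad}f(\tilde x)\|^2\le\frac{2\Delta}{T\eta}+\frac{\epsilon^2}{2}. \tag{7}
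$$

For the two values of $c$, the second assertion is [1, Theorem 2] and [1, Theorem 3].

**Corollary 1.1 (IFO complexity).** Put $\Theta_1=L+\sqrt{L^2+3K^2\mu^2\nu^2}$, $\Theta_2=L+\sqrt{L^2+3K^2}$ and $\tilde B=\frac1S\sum_sB^s$. With the parameters given in Appendix II, an $\epsilon$-accurate output has the following cost. Here $\Delta>0$ is treated as a constant, and the online bounds are for sufficiently small $\epsilon$.

| | Finite-sum | Online |
|---|---|---|
| R-AbaSVRG | $\mathcal O\big(\tilde B+\frac{\Theta_1\tilde B}{n^{1/3}\epsilon^2}+\frac{\Theta_1n^{2/3}}{\epsilon^2}\big)$ | $\mathcal O\big(\frac{\Theta_1\tilde B}{\sigma^{2/3}\epsilon^{4/3}}+\frac{\Theta_1\sigma^{4/3}}{\epsilon^{10/3}}\big)$ |
| R-AbaSRG | $\mathcal O\big(\tilde B+\frac{\Theta_2\tilde B}{\sqrt n\,\epsilon^2}+\frac{\Theta_2\sqrt n}{\epsilon^2}\big)$ | $\mathcal O\big(\frac{\Theta_2\tilde B}{\sigma\epsilon}+\frac{\Theta_2\sigma}{\epsilon^3}\big)$ |

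**Corollary 1.2 (R-SVRG and R-SRG).** With a fixed batch size $B$ and $\eta\le2/(L+\sqrt{L^2+4c})$,

$$
\mathbb E\|\operatorname{grad}f(\tilde x)\|^2\le\frac{2\Delta}{T\eta}+\mathbb 1_{\{B<n\}}\frac{\sigma^2}{B}.
$$

For $B=n$ (finite-sum) or $B=\lceil2\sigma^2/\epsilon^2\rceil$ (online), the costs above hold with $\tilde B=B$.

The proofs are in Appendices I and II. They explain the step size condition. Adding (4) to the smoothness inequality produces one copy of $\mathbb E\|\tilde v\|^2$ on the left. The adaptive batch uses a fraction $1/\alpha_1$ of it, the mini-batches use $c\eta^2$, and smoothness uses $L\eta$.

The choice of estimator enters only in inequality (8) below. Under Assumption 2, the same proof therefore covers any deterministic anchors with $1\le t-p(t)\le\ell$, on taking $\lambda=\mu^2\nu^2\ell$.

## VI. Convergence under Gradient Dominance

Suppose that $f(x)-f(x^*)\le\tau\|\operatorname{grad}f(x)\|^2$ on $\mathcal X$. The restart argument of [1] applies to Theorem 1.

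**Corollary 1.3 (Restarts).** Let $f(y_0)-f(x^*)\le\tau\epsilon_0^2$ and $\epsilon_k=2^{-k}\epsilon_0$. Obtain $y_k$ by running Algorithm 1 from $y_{k-1}$, with the parameters of Corollary 1.1 for accuracy $\epsilon_k$ and iteration budget $N=16\tau/\eta$. Then

$$
\mathbb E\|\operatorname{grad}f(y_k)\|^2\le\epsilon_k^2,\qquad \mathbb E[f(y_k)-f(x^*)]\le\tau\epsilon_k^2\qquad(k\ge1).
$$

The proof is in Appendix III.

## VII. Convergence under Exponential Map and Parallel Transport

When $R$ is the exponential map and $\mathcal T=P$, we may take $\theta=0$ and $\mu=\nu=1$. Then $c=L_l^2m^2/b$ for SVRG and $c=L_l^2m/b$ for SRG. As in [1], no curvature bound is needed.

## VIII. Conclusions

The convergence theorems for R-AbaSVRG and R-AbaSRG follow from a single relative error bound at the output iterate. The delay of one epoch in the batch rule costs only the boundary term $\beta_1/(\alpha_1S)$. The fixed-batch results are the case $\alpha_1=\infty$.

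## Appendix I. Useful Lemmas

Both facts are standard. We prove them to keep the argument self-contained.

**Lemma 2 (Sampling).** For a sample $\mathcal I$ of size $k$, drawn with or without replacement,

$$
\mathbb E\|z_{\mathcal I}-\bar z\|^2\le\tfrac1k\mathbb E_i\|z_i-\bar z\|^2\le\tfrac1k\mathbb E_i\|z_i\|^2.
$$

*Proof.* Put $u_i=z_i-\bar z$ and expand $\mathbb E\|u_{\mathcal I}\|^2$. The diagonal terms give the middle expression. The cross terms vanish for independent draws. Without replacement they are nonpositive, because given one draw $u_i$, any other has mean $-u_i/(n-1)$. Finally, $\mathbb E_i\|u_i\|^2=\mathbb E_i\|z_i\|^2-\|\bar z\|^2$. ∎

**Lemma 3 (Transport).** For $x,\,y=R_x(\xi)\in\mathcal X$, the vectors $z_i=\operatorname{grad}f_i(y)-\mathcal T_x^y\operatorname{grad}f_i(x)$ satisfy $\mathbb E_i\|z_i\|^2\le K^2\|\xi\|^2$.

*Proof.* Since $P_x^y$ is an isometry, (1.1) and (1.5) give $\|z_i\|\le\|\operatorname{grad}f_i(x)-P_y^x\operatorname{grad}f_i(y)\|+\theta G\|\xi\|$. Take $L^2$ norms in $i$ and use (1.4). ∎

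## Appendix II. Convergence Analysis for R-AbaSVRG and R-AbaSRG

All expectations below are finite, since (2) gives $\|v_t^s\|\le(2t+1)G$.

**Proof of Lemma 1.** Fix an epoch $s$ and omit the superscript. Put

$$
e_t=v_t-\operatorname{grad}f(x_t),\qquad W_t=\frac1m\sum_{j<t}\|v_j\|^2,
$$

so that $0=W_0\le W_t\le\beta_{s+1}$. For $1\le t<m$, let $p=p(t)$ and $\xi=R_{x_p}^{-1}(x_t)$. Then

$$
\|\xi\|^2\le\lambda m\eta^2\,(W_t-W_p). \tag{8}
$$

For SRG this is an equality, because $\xi=-\eta v_{t-1}$. For SVRG it follows by Cauchy–Schwarz from $\|\xi\|\le\mu\,d(x_p,x_t)\le\mu\nu\eta\sum_{j=p}^{t-1}\|v_j\|$.

With $z_i=\operatorname{grad}f_i(x_t)-\mathcal T_{x_p}^{x_t}\operatorname{grad}f_i(x_p)$, the update (2) reads

$$
e_t=\mathcal T_{x_p}^{x_t}e_p+(z_{\mathcal I}-\bar z).
$$

Given the history before $\mathcal I$ is drawn, the first term is fixed and the second has mean zero. Lemmas 2 and 3 and (8) therefore give

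$$
\mathbb E\|e_t\|^2-\mathbb E\|e_p\|^2\le\frac{K^2}{b}\,\mathbb E\|\xi\|^2\le c\eta^2\,\mathbb E[W_t-W_p]. \tag{9}
$$

Given the history before the epoch, $e_0$ has mean square at most $\mathbb 1_{\{B^s<n\}}\sigma^2/B^s$. This follows from Lemma 2 and (1.2), since a full batch is exact. By the definition of $B^s$, this quantity is at most $\beta_s/\alpha_1+\delta$. Telescoping (9) along $t,p(t),p(p(t)),\dots,0$ now yields, for all $s$ and $0\le t<m$,

$$
\mathbb E\|e_t^s\|^2\le\frac{\mathbb E\beta_s}{\alpha_1}+c\eta^2\,\mathbb E\beta_{s+1}+\delta.
$$

Average this over the output index. By the definition of $\beta_{s+1}$ and the uniformity of $(\tilde s,\tilde t)$,

$$
\mathbb E\beta_{\tilde s+1}=\mathbb E\|\tilde v\|^2,\qquad \mathbb E\beta_{\tilde s}\le\mathbb E\beta_{\tilde s+1}+\frac{\beta_1}{S}.
$$

This gives (4). ∎

**Proof of Theorem 1.** Average (1.3) over the $T$ steps of the run. The function values telescope, so

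$$
2\,\mathbb E\langle\tilde g,\tilde v\rangle\le\frac{2\Delta}{T\eta}+L\eta\,\mathbb E\|\tilde v\|^2.
$$

Add (4). The inner products cancel, leaving

$$
\mathbb E\|\tilde g\|^2+\mathbb E\|\tilde v\|^2\le\frac{2\Delta}{T\eta}+\Big(\frac1{\alpha_1}+L\eta+c\eta^2\Big)\mathbb E\|\tilde v\|^2+\frac{\beta_1}{\alpha_1S}+\delta.
$$

The bracket is at most $1$, which proves (5).

The right side of (6) is the positive root of $1/\alpha+L\eta+c\eta^2=1$. Under the stated choices, (5) therefore applies, and each of its last two terms is at most $\epsilon^2/4$. This proves (7). ∎

**Proof of Corollary 1.1.** Take $\alpha=4$, and choose $B,\alpha_1,\alpha_2,\beta_1$ as in Theorem 1. Choose a nominal epoch length $q$, and $b$ and $\eta$, as in [1]:

| | $q$ (finite-sum) | $q$ (online) | $b$ | $\eta$ |
|---|---|---|---|---|
| SVRG | $\lfloor n^{1/3}\rfloor$ | $\lceil(\sigma/\epsilon)^{2/3}\rceil$ | $q^2$ | $3/(2\Theta_1)$ |
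| SRG | $\lfloor n^{1/2}\rfloor$ | $\lceil\sigma/\epsilon\rceil$ | $q$ | $3/(2\Theta_2)$ |

Condition (6) holds for every $m\le q$. Given an iteration budget $N>0$, put $m=\min\{q,\lceil N\rceil\}$ and $S=\lceil N/q\rceil$. Then $T\ge N$ and $S(m-1)\le2N$. The number of IFO calls is

$$
S\tilde B+2bS(m-1)\le(1+N/q)\tilde B+4bN.
$$

For $N=4\Delta/(\eta\epsilon^2)$, the output is $\epsilon$-accurate by (7) and Jensen's inequality. Substitution gives the four bounds. In the online case, $N\ge q$ for small $\epsilon$, so $1+N/q\le2N/q$. ∎

**Proof of Corollary 1.2.** Put $\alpha_1=\infty$ in (5). The stated bound on $\eta$ is the positive root of $L\eta+c\eta^2=1$. Both choices of $B$ give $\delta\le\epsilon^2/2$, so the preceding count applies. ∎

## Appendix III. Convergence under Gradient Dominance Condition

**Proof of Corollary 1.3.** Suppose that $\mathbb E[f(y_{k-1})-f(x^*)]\le\tau\epsilon_{k-1}^2$. Apply (7) conditionally on $y_{k-1}$ and use $T\eta\ge16\tau$. This gives

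$$
\mathbb E\|\operatorname{grad}f(y_k)\|^2\le\frac{\epsilon_{k-1}^2}{8}+\frac{\epsilon_k^2}{2}=\epsilon_k^2.
$$

Gradient dominance then gives $\mathbb E[f(y_k)-f(x^*)]\le\tau\epsilon_k^2$, which completes the induction. ∎

## Appendix IV. Necessity of the Mean-Square Condition

This example is not used in the proofs. It shows that (7) fails if (1.4) is weakened to its first-moment form.

Take $\mathcal M=\mathbb R$, $R_x(\xi)=x+\xi$ and the identity transport. Let $f_1(x)=nx^2/2$ and $f_i=0$ for $i>1$. Then $f(x)=x^2/2$ and $L=\mu=\nu=1$, and the first-moment condition holds with $L_l=1$. Choose

$$
S=b=1,\quad m=3,\quad\eta=\tfrac1{10},\quad\tilde x^0=\epsilon=\beta_1=1,\quad\alpha=\alpha_1=4.
$$

With a full initial batch, either method has finitely many possible trajectories. Let $\mathcal X$ be a bounded open interval containing all of them and $0$. Choose $G$ and $\sigma^2\ge n$ large enough for (1.1) and (1.2), and put $\theta=1/G$. Then $B^1=n$, $K=2$ and $c\le36$. Since $\frac14+\frac1{10}+\frac{36}{100}<1$, condition (6) holds.

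Both methods have $v_0=1$ and $x_1=9/10$. With probability $1/n$ the next sampled index is $1$. In that case $v_1=1-n/10$ and $x_2=4/5+n/100$. The output is $x_2$ with probability $1/3$, so

$$
\mathbb E|f'(\tilde x)|^2\ge\frac{1}{3n}\Big(\frac n{100}\Big)^2=\frac{n}{30000}.
$$

The right side of (7) is less than $4$, so (7) fails for $n\ge120000$.
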